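# Computational Limits of Identification and Estimation in an Instrumental Variable Model with Two Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kono (2024) extends instrumental variable quantile regression to vector outcomes, proves local identification, and proposes a consistent estimator based on a nonconvex program. We prove worst-case computational lower bounds for this model with two outcomes, uniform ranks, a binary treatment and a binary instrument. Consider the models with outcomes on a grid of mesh $1/N$ whose potential outcome distributions are globally identified with Lipschitz constant $N$. Their average treatment effect can be estimated from $n$ observations with error $O(N^2/\sqrt n)$. Yet unless NP = RP, no polynomial-time estimator is uniformly consistent on this class when $n$ is any fixed power of $N$. The gap disappears with one outcome or with one-sided noncompliance. For finitely supported outcomes, deciding global identification is coNP-hard and computing Kono's estimator is PPAD-hard, even with a monotone instrument and arbitrarily high compliance at every rank. Under a cryptographic assumption, such instruments also exhibit a gap between sample size and running time.

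**Keywords:** IVQR, multivariate quantiles, optimal transport, global identification, computational complexity

## 1 Introduction

The instrumental variable quantile regression (IVQR) model of Chernozhukov and Hansen (2005) recovers potential outcome distributions under endogenous selection. Kono (2024) extends it to several outcomes by replacing quantile functions with cyclically monotone maps. That paper proves local identification under a completeness condition, and consistency of an estimator that minimizes a Wasserstein loss.

Two questions remain. The first is when identification is global. The second is whether the estimator, which Kono describes as computationally tractable, can be computed with a guarantee, given that its loss is nonconvex. Kono's simulations are encouraging on both counts. One might also expect positive answers because optimal transport in the plane is an easy convex problem.

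This paper shows that there is no efficient general answer to either question, under the complexity assumptions stated below. We work in the setting of those simulations: two outcomes, uniform ranks, a binary treatment, a binary instrument and no covariates.

Our main result, Theorem 4.1, concerns all estimators. Suppose that outcomes lie on a grid of mesh $1/N$, and that a change in the observed distribution can move the potential outcome distributions by at most $N$ times as much. The structural functions are then globally identified, and the average treatment effect can be estimated with error $O(N^2/\sqrt n)$. Unless NP = RP, the worst-case error of a polynomial-time estimator does not tend to zero along $n=N^a$, however large $a$ is. Thus a nearly parametric rate is attainable, while no fast estimator is even uniformly consistent. With one outcome, or with one-sided noncompliance, the same error bound is attained in polynomial time.

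A strong first stage does not remove the difficulty. Fix $\varepsilon>0$, and suppose that there are no defiers and that individuals of every rank follow their assignment with probability at least $1-\varepsilon$. A distribution with $O(k)$ support points can still be generated by $2^k$ different structural functions, each locally identified. Deciding global identification is coNP-hard, and computing Kono's estimator is PPAD-hard, that is, at least as hard as finding a Nash equilibrium. Under a cryptographic assumption, a gap between sample size and running time also holds for the structural function at a fixed rank.

These are worst-case statements, so they do not conflict with the simulations. Our examples have finitely supported outcomes. Those with a strong instrument can be smoothed to satisfy all of Kono's identification assumptions, with eigenvalue bounds that depend on the example.

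**Related literature.** The closest hardness result is that of Zhu (2018), who shows that optimizing the GMM criterion of linear IVQR is NP-hard. Chen and Lee (2018) solve that problem by mixed integer programming, and Kaido and Wüthrich (2021) recast estimation as a fixed-point problem. The difficulty there grows with the number of regressors. Here all dimensions are fixed, and the lower bound applies to every estimator under correct specification and global identification. With one outcome and monotone selection, closed-form solutions are available (Vuong and Xu, 2017; Wüthrich, 2019).

Hardness results for semi-discrete transport (Taşkesen et al., 2023) and Wasserstein barycenters (Altschuler and Boix-Adserà, 2022) let the dimension grow. So do the statistical–computational gaps of Berthet and Rigollet (2013) and Zhang et al. (2014).

We borrow several ideas. Optimal transport becomes lexicographic when coordinates have very different scales, as shown by Carlier et al. (2010). Our reductions start from Valiant and Vazirani (1986) and Deligkas et al. (2022). We handle unreliable comparisons by a majority vote, adapting a device of Daskalakis et al. (2009) and Chen et al. (2009). The new ingredient is a way to make two transport problems, coupled only through noncompliers, simulate a circuit.

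**Organization:** Section 2 describes the model. Section 3 treats identification and outlines the construction. Section 4 treats estimation, and Section 5 concludes. The Appendix contains the preliminaries, a general encoding theorem and all proofs.

## 2 IV multivariate quantile regression model

### 2.1 Model

Let $\mu$ be the uniform distribution on $\mathcal U=[0,1]^2$. We write $u=(u^0,u^1)$ for ranks and $y=(y^0,y^1)$ for outcomes. The treatment $D$ and the instrument $Z$ are binary, with $\mathbb P(Z=1)=1/2$.

Under Assumption 2.1 of Kono (2024), $Y=q_D(U)$, where $q_0,q_1:\mathcal U\to\mathbb R^2$ are cyclically monotone and $U\sim\mu$ is independent of $Z$ (Proposition 2.1 there). The potential outcome $Y_d$ has distribution $(q_d)_\#\mu$. Selection is summarized by the measures
$$\lambda_z=\mathbb P(U\in\cdot\,,\ D\ne z\mid Z=z)\le\mu .$$
We call $\theta=(q_0,q_1,\lambda_0,\lambda_1)$ a *structure*. It generates the law $P_\theta=(\nu^\theta_{d,z})_{d,z}$, where $\nu^\theta_{d,z}=\mathbb P(Y\in\cdot\,,D=d\mid Z=z)$ is given by
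$$\nu^\theta_{d,d}=(q_d)_\#(\mu-\lambda_d),\qquad \nu^\theta_{d,1-d}=(q_d)_\#\lambda_{1-d}.\tag{1}$$
Every structure arises from a model with rank invariance: let $D=1$ when an independent uniform variable falls below $\mathbb P(D=1\mid U,Z)$.

A structure has *noncompliance at most $\varepsilon$* if $\lambda_0,\lambda_1\le\varepsilon\mu$. For $\varepsilon\le1/2$, the selection rule just described is then monotone in the sense of Imbens and Angrist (1994).

With $\|\cdot\|$ denoting the total variation norm, put
$$\|P-\tilde P\|=\sum_{d,z}\|\nu_{d,z}-\tilde\nu_{d,z}\|,\qquad \operatorname{dist}(\theta,\tilde\theta)=\sum_d\|(q_d)_\#\mu-(\tilde q_d)_\#\mu\|.$$
The second quantity vanishes if and only if $q=\tilde q$ almost everywhere. We say that $q$ is *globally identified* if all structures with the same law have the same $q$ almost everywhere. It is *locally identified* if this holds among structures whose structural function is close to $q$ in $L^1(\mu)$.

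A structure is *$N$-grid-valued* if $q_0$ and $q_1$ take values in $\{0,1/N,\dots,1\}^2$. The average treatment effect on the second outcome is $\tau(\theta)=\mathbb E[Y_1^1-Y_0^1]$.

### 2.2 Kono's estimator

The estimator minimizes a nonnegative Wasserstein loss over the conditional distributions of $U$ given $(D,Z)$, and then obtains $\hat q$ by optimal transport. We take the search space to be unrestricted, as in Kono's simulations.

We need only one property, which follows from Lemma 3.2, Theorem 3.2 and Corollary 3.1 of Kono (2024). If some structure generates the empirical distribution, then every minimizer, together with its $\hat q$, is such a structure.

## 3 Identification

Noncompliance at most $\varepsilon$ is guaranteed by a strengthening of the instrumental inequalities of Balke and Pearl (1997) and Kitagawa (2015):
$$\nu_{d,1-d}\le\varepsilon\,\nu_{d,d},\qquad d=0,1.\tag{2}$$

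**Proposition 3.1.** *Let $\varepsilon\le1/2$. Every finitely supported law satisfying (2) is generated by a structure with noncompliance at most $\varepsilon$, in which $q_d$ takes values in the support of $\nu_{d,d}$.*

Existence can therefore be verified by inspection. Uniqueness cannot.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/2]$.*

*(i) For every $k$, some law with $O(k)$ support points is generated by $2^k$ structures with noncompliance at most $\varepsilon$, whose structural functions are distinct and locally identified.*

*(ii) There is $c>0$, depending only on $\varepsilon$, such that the following problem is NP-hard. Given a finitely supported rational law satisfying (2), distinguish between these cases:*

- *the structural function is globally identified;*
- *two structures with noncompliance at most $\varepsilon$ and outcomes in $[0,1]^2$ generate the law, and their average treatment effects differ by at least $c$.*

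*In particular, deciding global identification is coNP-hard.*

Unless P = NP, no necessary and sufficient condition for global identification can be checked in polynomial time.

### 3.1 Outline of the proof of Theorem 3.1

If one outcome varies on a much smaller scale than the other, a monotone map sorts ranks almost lexicographically. We make the first outcome dominant without treatment and the second dominant with treatment. Then $q_0$ divides the square into columns and $q_1$ divides it into rows. Each column or row is divided further into tiles.

The area of a column is its observed probability under $Z=0$ plus the mass of the always-takers inside it. Their untreated outcome is unobserved, but their treated outcome is observed, so $q_1$ determines where they are. We give each small group of always-takers its own value of $Y_1$. This confines the group to a thin tile near the boundary between two columns.

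When that tile crosses the boundary, one column widens and the other narrows. The other tiles in these columns must keep their areas, so they slide vertically. In doing so they carry never-takers across boundaries between rows, which in turn moves other always-takers.

Each group of noncompliers thus acts as a switch. Theorem B.1 shows that switches can be wired into any circuit, with feedback, and that every structure fitting the data obeys the wiring. A chain of amplifiers converts the output of the circuit into a change of constant size in $\tau$.

## 4 Estimation

A *polynomial-time estimator* is a possibly randomized algorithm that receives $N$ and $n$ independent observations, and runs in time polynomial in $n+N$.

### 4.1 Sample size and running time

**Definition 4.1.** Let $\Theta_N$ be the set of $N$-grid-valued structures $\theta$ such that
$$\operatorname{dist}(\theta,\tilde\theta)\le N\|P_\theta-P_{\tilde\theta}\|\quad\text{for every structure }\tilde\theta .$$

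The alternatives $\tilde\theta$ are unrestricted, so every member of $\Theta_N$ is globally identified. The following is our main theorem.

**Theorem 4.1.** *(i) There is an estimator with*
$$\sup_{\theta\in\Theta_N}\mathbb E_\theta|\hat\tau-\tau(\theta)|\le 17N^2/\sqrt n .$$

*(ii) There is an absolute constant $c>0$ with the following property. Unless NP = RP, for every polynomial-time estimator and every integer $a\ge1$,*
$$\limsup_{N\to\infty}\ \sup_{\theta\in\Theta_N}\mathbb E_\theta|\hat\tau-\tau(\theta)|\ge c\qquad\text{when }n=N^a .$$

**Remark 4.1.** Suppose that 3-SAT on $k$ variables has no randomized algorithm with running time $2^{o(k)}$. Then (ii) also holds with $n=\lceil\exp(N^\beta)\rceil$ for some absolute $\beta>0$. Along this sequence, the rate in (i) is $n^{-1/2}$ up to a power of $\log n$.

The gap requires both a second outcome and two-sided noncompliance.

**Proposition 4.1.** *A polynomial-time estimator has risk $O(N^2/\sqrt n)$ in each of the following classes:*

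*(i) the analogue of $\Theta_N$ with one outcome and ranks uniform on $[0,1]$;*

*(ii) the members of $\Theta_N$ with $\lambda_0=0$.*

### 4.2 Strong monotone instruments

The proof of Theorem 4.1 uses a small group of defiers to eliminate unwanted states of the circuit. Without defiers we need a stronger hypothesis. The PPAD-complete problem Pure-Circuit is recalled in Appendix A.

**Assumption 4.1.** There is a function $F$, defined on a set of bit strings, that cannot be computed in randomized polynomial time but reduces to Pure-Circuit. That is, each string in its domain can be converted in polynomial time into an instance, from any solution of which the value of $F$ can be computed in polynomial time.

The assumption holds if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. Bitansky et al. (2015) show that Sink-of-Verifiable-Line is then hard. That problem has a unique answer and reduces to a problem in PPAD.

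For a rank $u_*$, let $\Theta_N(\varepsilon,u_*)$ consist of the $N$-grid-valued structures $\theta$ with noncompliance at most $\varepsilon$ such that $\tilde q_1(u_*)=q_1(u_*)$ whenever $\|P_{\tilde\theta}-P_\theta\|\le1/N$.

**Theorem 4.2.** *For every $\varepsilon\in(0,1/2)$ there is an interior rank $u_*$ such that the following hold.*

*(i) Some estimator equals $q_1(u_*)$ with probability at least $1-17N^2/\sqrt n$ throughout $\Theta_N(\varepsilon,u_*)$.*

*(ii) Under Assumption 4.1, take any polynomial-time estimator and any integer $a\ge1$, and let $n=N^a$. For infinitely many $N$, there is a member of $\Theta_N(\varepsilon,u_*)$ at which the estimator misses $q_1(u_*)$ by at least $1/3$ with probability at least $1/3$.*

Qualitative smoothness and completeness do not exclude these examples.

**Proposition 4.2.** *Let $\theta$ have outcomes in $[0,1]^2$ and noncompliance at most $\varepsilon<1/2$. There are structures $\theta_j$ with noncompliance at most $\varepsilon$ that satisfy Assumptions 3.1–3.4 of Kono (2024), with eigenvalue bounds depending on $j$. Their structural functions converge to $q$ at its interior continuity points, and their noncomplier measures converge to $\lambda_0,\lambda_1$ in total variation.*

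An algorithm receives outcomes rounded to finite precision. In our examples $N$ is a power of two, so at any binary precision at least as fine as the grid, the rounded sample from $\theta_j$ converges in total variation to the sample from $\theta$. Also, $q_1$ is constant near $u_*$. Hence the gap in Theorem 4.2 persists, up to arbitrarily small changes in the constants, for smooth models that satisfy Kono's completeness condition.

### 4.3 Computing Kono's estimator

**Theorem 4.3.** *Consider the following task. Given a sample of size $n$ and a list of ranks, return the values of $\hat q_1$ at these ranks to within $1/n$, for some minimizer of Kono's loss. This task is NP-hard. For every fixed $\varepsilon\in(0,1/2]$, it is PPAD-hard even on samples whose empirical distribution satisfies (2).*

## 5 Concluding Remarks

With a binary treatment and a binary instrument, adding a second outcome changes the complexity of the IVQR model. Global identification with a polynomial modulus gives an accurate estimator but, unless NP = RP, not a fast one. A general computational guarantee must therefore use further restrictions. Our construction relies on strongly anisotropic structural functions. We do not know whether hardness persists when their eigenvalue bounds are held fixed.

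## A Preliminaries

### A.1 Monotone maps

A cyclically monotone map satisfies
$$(u-\tilde u)\cdot(q(u)-q(\tilde u))\ge0.\tag{3}$$
At most one such map, up to null sets, pushes $\mu$ to a given distribution $Q$ (McCann, 1995). If $Q$ has finite support, the map exists and can be chosen to take all its values in that support. We call it the Brenier map. It depends continuously on $Q$ for convergence in $\mu$-measure (Villani, 2009, Corollary 5.23).

### A.2 Two hard problems

**Theorem A.1** (Valiant and Vazirani, 1986). *There is a randomized polynomial-time map that sends unsatisfiable Boolean formulas to unsatisfiable ones, and sends satisfiable formulas to uniquely satisfiable ones with inverse polynomial probability. Hence NP = RP if unique satisfying assignments can be found in randomized polynomial time.*

A Pure-Circuit instance is a set of nodes, each of which is an output of exactly one gate. Cycles are allowed. A solution labels the nodes by $0$, $1$ or $\bot$, subject to two kinds of gates.

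- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem A.2** (Deligkas et al., 2022). *Finding a solution of Pure-Circuit is PPAD-complete.*

## B Encoding systems of equations

### B.1 Setup and theorem

A *switch* $[x>b]$ has a real argument $x$ and an integer threshold $b$. It is *driven* if $|x-b|\ge1$, in which case its value is $\operatorname{sign}(x-b)$. Otherwise it may take any value in $[-1,1]$, chosen separately at each occurrence.

A *system* has finitely many real unknowns. Each is required to equal a sum of terms $\pm[x_i>b]$. One unknown, $x_{\rm out}$, is the output. The *size* $S\ge2$ is an upper bound on the number of unknowns, plus the number of switches, plus the sum of the absolute thresholds. A solution is *clean* if all switches are driven and $|x_{\rm out}|\ge1$.

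Integer coefficients abbreviate repeated switches. Integer constants are available because an empty sum gives an unknown $x_0=0$, and $[x_0>-1]=1$. If $\xi,\xi'$ are driven switches and $g=1-\xi-\xi'$, then $[g>0]$ is driven and equals their NAND. Thus a system can evaluate any Boolean circuit on driven switches, using only driven switches.

**Theorem B.1.** *Let $\varepsilon\le1$ be a power of $1/2$. There are $c>0$, $\tau_0$ and an interior rank $u_*$, depending only on $\varepsilon$, with the following property. A system of size $S$ can be converted, in time polynomial in $S$, into a number $\delta$ and a law $P$ satisfying (2). Here $1/\delta\ge S$ is a polynomially bounded power of two, the outcomes lie on the grid with $N=\delta^{-2}$, and the masses $\nu_{d,z}(y)$ are multiples of $\delta$. Moreover:*

*(i) Every structure $\theta$ with $\|P_\theta-P\|\le\delta$ has an associated solution $x(\theta)$. It can be computed to within $1$ in each coordinate from the values of $q_1$, known to within $\delta/3$, at polynomially many prescribed ranks. If $x_{\rm out}\ge1$, then $q_1(u_*)=(\delta^2,2\delta)$. If $x_{\rm out}\le-1$, then $q_1(u_*)=(\delta^2,3\delta+3/4)$.*

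*(ii) For every clean solution $x$, an $N$-grid-valued structure $\theta_x$ with noncompliance at most $\varepsilon$ generates $P$ and satisfies $\operatorname{sign}(x_{\rm out})(\tau_0-\tau(\theta_x))\ge c$.*

*(iii) If the solution $x=x(\theta)$ in (i) is clean, then $\operatorname{dist}(\theta,\theta_x)\le\|P_\theta-P\|$.*

In this appendix, constants in $O(\cdot)$ depend only on $\varepsilon$, and distances in $\mathcal U$ use the maximum norm. We fix a power of $1/2$, denoted $\bar w$, that is sufficiently small in terms of $\varepsilon$.

### B.2 Construction

**The network.** Put $G=32/\varepsilon$. We build a directed graph whose nodes lie in layers $0,1,2,3$, with every edge leading to the next layer modulo $4$. An edge $e=(v,v')$ has a weight $m_e>0$, a threshold $b_e$ and a sign $\kappa_e$.

A *state* assigns a number $\sigma_e\in[-1,1]$ to each edge. It determines
$$t_v=\sum_{e\text{ entering }v}m_e\sigma_e .$$
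An edge $e$ leaving $v$ is *driven* if $|t_v-b_e|\ge Gm_e$. The state is an *equilibrium* if $\sigma_e=\kappa_e\operatorname{sign}(t_v-b_e)$ on every driven edge.

A *link* of scale $\eta$, threshold $b$ and sign $\kappa$ joins a node $v$ of layer 1 to a node $v'$ of layer 1, possibly the same. It uses $G^4$ new nodes in layer 2 and one new node in each of layers 3 and 0.

| Edges | Weight | Threshold | Sign |
|---|---|---|---|
| from $v$ to each layer-2 node | $\eta/G$ | $b\eta$ | $\kappa$ |
| from each layer-2 node to the layer-3 node | $\eta/G^2$ | $0$ | $+$ |
| from the layer-3 node to the layer-0 node | $G\eta$ | $0$ | $+$ |
| from the layer-0 node to $v'$ | $\eta$ | $0$ | $+$ |

Suppose that $|t_v-b\eta|\ge\eta$ in an equilibrium. Then $|t|$ equals $\eta/G$, $G^2\eta$ and $G\eta$ at the successive new nodes. All edges of the link are driven, and the link contributes $\eta\kappa\operatorname{sign}(t_v-b\eta)$ to $t_{v'}$. In any state its contribution lies in $[-\eta,\eta]$.

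Let $w_0$ be the largest power of $1/2$ not exceeding $\bar w/S$. Put $w_j=2^jw_0$, and define $T$ by $w_T=\bar w$. Each node receives a *width* $w_v$ as follows.

- Each unknown is a layer-1 node of width $w_0$. Each signed switch is a link of scale $w_0^3$.
- Let $o_0$ be the output node. Add layer-1 nodes $o_1,\dots,o_T$ of widths $w_1,\dots,w_T$. Join $o_j$ to $o_{j+1}$ by eight links of scale $w_j^3$, threshold $0$ and sign $+$.
- The new nodes of a link have the width of its origin.

In an equilibrium, the values $t_v/w_0^3$ at the nodes of the unknowns solve the system. If $|x_{\rm out}|\ge1$, then $t_{o_T}=\operatorname{sign}(x_{\rm out})\bar w^3$. A clean solution corresponds to exactly one equilibrium, in which all edges are driven.

There are no parallel edges. Every edge $e=(v,v')$ satisfies $w_v\le w_{v'}\le2w_v$ and $m_e\ge w_v^3/G^2$. Since $Sw_0\le\bar w$, summing geometric series gives
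$$\sum_vw_v=O(\bar w),\qquad \sum_{e=(v,v'):\,w_v\le w_j}(m_e+|b_e|)=O(Sw_0^3+w_j^3)=O(\bar w\,w_j^2).\tag{4}$$

**The layout of a state.** The *type* $d\in\{0,1\}$ of a node is its layer modulo 2. On the $u^d$-axis, give the nodes of layer $d$ adjacent intervals $[a_v-w_v,a_v+w_v]$ starting at $1/4$, with $o_T$ first in layer 1. Do the same for layer $d+2$, starting at $3/4$.

Put $\chi_v=1$ in layers 1 and 2, and $\chi_v=0$ in layers 3 and 0. If $\chi_v=1$, the predecessors of $v$ have positions near $1/4$ and its successors have positions near $3/4$. If $\chi_v=0$, the reverse holds.

Fix any state $\sigma$. A node $v$ of type $d$ has a *wall* $u^d=a_v+t_v$. The wall splits the band $|u^d-a_v|\le w_v$ into a lower strip, indexed by $s=1$, and an upper strip, indexed by $s=-1$. Strip $s$ has width $w_v+st_v$. Three further strips of type $d$ fill the rest of the square.

For an edge $e=(v,v')$, choose $s$ so that $s(\chi_v-a_{v'})$ has sign $-\kappa_e$. The *marker* of $e$ is the part of strip $s$ of $v$ between the two cuts
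$$u^{1-d}=a_{v'}+\frac{s(\chi_v-a_{v'})(t_v-b_e)\pm m_e/\varepsilon}{w_v+st_v}.\tag{5}$$
By (4), these cuts are within $O(\bar w\,w_v)$ of $a_{v'}$. Hence the markers in a strip are disjoint, and their order does not depend on $\sigma$.

The cuts divide the strips into rectangular *tiles*, so we have one tiling of the square for each type. In a strip of $v$, call the first tile the *intake* if $\chi_v=1$, and the last tile the intake if $\chi_v=0$. Let $A_\alpha(\sigma)$ be the area of tile $\alpha$. The layout has three properties.

**(L1)** The marker of $e$ has area $2m_e/\varepsilon$. The intake in strip $s$ of $v$ has area $A_\alpha(0)+st_v$. No other area depends on $\sigma$.

Indeed, multiplying (5) by $w_v+st_v$ shows that the area before each cut is a constant plus $s\chi_vt_v$.

**(L2)** The marker of $e=(v,v')$ lies in the union of the two intakes of $v'$. It is at distance at least $w_v/2$ from the boundary of this union, and at least $1/5$ from the ends of these intakes.

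If $\chi_{v'}=1$, these intakes extend along the $u^d$-axis from $0$ to at least $3/4-O(\bar w)$, while the marker is within $O(\bar w)$ of $1/4$. The other case is symmetric. In the transverse direction, the marker is within $O(\bar w\,w_v)$ of $a_{v'}$, and $w_{v'}\ge w_v$.

**(L3)** If $e$ is driven, its marker lies in strip $\kappa_e\operatorname{sign}(t_v-b_e)$ of $v'$, at distance at least $w_0^2/G^2$ from the wall.

Put $\ell=m_e/(\varepsilon w_v)\ge w_v^2/G^2$. Since $|\chi_v-a_{v'}|\ge1/5$, both cuts in (5) lie on the stated side of $a_{v'}$, at distance at least $(32/5-1)\ell/2>2\ell$. The wall is displaced by $|t_{v'}|=O(\bar w\,w_v^2)\le\ell$.

**The law.** Let $J=O(S)$ be the total number of tiles and put $r=w_0^4$. Let $\delta$ be the largest power of $1/2$ with $J^2\delta\le r^2/10$. The distance in (L3) exceeds $10r$.

Number the strips of each type, and the tiles of each strip, in increasing order from $1$. If $\alpha$ is tile $j$ of strip $i$ of type $d$, define its outcome by
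$$y_\alpha^d=i\delta+\tfrac34\,\mathbf 1\{d=1,\ i\ge3\},\qquad y_\alpha^{1-d}=j\delta^2 .$$
The jump of $3/4$ occurs at the wall of $o_T$.

For an intake $\alpha$ of $v$, set $\nu_{d,d}(y_\alpha)=A_\alpha(0)-\sum_{e\text{ entering }v}m_e$. For every other tile, set $\nu_{d,d}(y_\alpha)=A_\alpha(0)$. Let $\nu_{d,1-d}$ give mass $2m_e$ to the outcome $y_e$ of each marker of type $d$, and no mass elsewhere.

All these masses are multiples of $\delta$ and exceed $r$. Each instrument arm has total mass one, and (2) holds by (L1). This defines $P$. For the intake $\alpha$ in strip $s$ of $v$, (L1) gives
$$A_\alpha(\sigma)=\nu_{d,d}(y_\alpha)+\sum_{e\text{ entering }v}m_e(1+s\sigma_e).\tag{6}$$

### B.3 Proof of Theorem B.1

For a tile $\alpha$ of type $d$, call $C_\alpha=\{u:q_d(u)=y_\alpha\}$ its *cell*. We first show that monotonicity forces the cells to be nearly rectangular.

**Lemma B.1.** *Suppose that $q_d$ satisfies (3) and that all cells of type $d$ are nonempty. The square can be divided into strips, and these into rectangles $R_\alpha$ ordered like the tiles, so that the following hold.*

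*(a) Every point of $C_\alpha$ is within $J\delta$ of $R_\alpha$.*

*(b) Let $\xi\le\mu$, and let $\nu$ be a measure on the outcomes of type $d$ with $\|(q_d)_\#\xi-\nu\|\le\delta$. Then*
$$\sum_\alpha|\xi(R_\alpha)-\nu(y_\alpha)|\le r^2/3,\qquad\sum_\alpha\xi(R_\alpha\setminus C_\alpha)\le r^2/3 .$$

*(c) If $\sum_\alpha|\mu(R_\alpha)-A_\alpha(\sigma)|\le E$, then the strip boundaries are within $E$ of those in the layout of $\sigma$. The cuts in the strips of a node $v$ are within $4E/w_v$ of theirs.*

*Proof.* Take $u$ in a cell of strip $i$ and $\tilde u$ in a cell of a later strip. Their outcomes differ by at least $\delta$ in coordinate $d$ and by at most $J\delta^2$ in the other coordinate. So (3) gives $\tilde u^d\ge u^d-J\delta$. If instead $\tilde u$ is in a later cell of the same strip, (3) gives $\tilde u^{1-d}\ge u^{1-d}$.

End strip $i$ at the supremum of $u^d$ over the cells of the first $i$ strips. Within a strip, end each rectangle at the supremum of $u^{1-d}$ over its cell. Extend the last strip, and the last rectangle of each strip, to $1$. This proves (a).

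The sets $C_\alpha\setminus R_\alpha$ lie in at most $J$ bands of width $J\delta$. Both sums in (b) are therefore at most $\delta+2J^2\delta\le r^2/3$.

For (c), the position of a strip boundary is a sum of areas. Consider a cut at position $V$ in a strip of width $W$, with area $A=VW$ before it. Let $V^*,W^*,A^*$ be the values in the layout. Then
$$|V-V^*|\,W^*=|A-A^*+V(W^*-W)|\le2E,$$
and $W^*\ge w_v/2$. ∎

Now let $\|P_\theta-P\|\le\delta$. All cells are nonempty. By (1), part (b) of the lemma applies to $q_d$ with $\xi=\mu-\lambda_d$ and with $\xi=\lambda_{1-d}$. In particular, up to a total error of $r^2/3$, the measure $\lambda_d$ gives mass $2m_e$ to the rectangle $R_e$ of each edge entering a node of type $d$, and no mass elsewhere.

**Step 1: the rectangles follow a layout.** Call $e=(v,v')$ *placed* if $R_e$ lies in the union of the two intake rectangles of $v'$. Let $d$ be the type of $v'$. For a placed edge, define $\sigma_e$ so that $(1+\sigma_e)/2$ is the fraction of $\lambda_d(R_e)$ in the lower intake rectangle. For an unplaced edge, put $\sigma_e=0$.

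Write $\mu=(\mu-\lambda_d)+\lambda_d$ and use (6). For each type,
$$\sum_\alpha|\mu(R_\alpha)-A_\alpha(\sigma)|\le r^2+4\sum_{e\text{ unplaced}}m_e .\tag{7}$$

Suppose that some edge is unplaced, and choose one, $e=(v,v')$, with $w_v$ maximal. By (4), the right side of (7) is $O(\bar w\,w_v^2)$. Since $w_{v'}\ge w_v$, part (c) puts the sides of $R_e$ and of both intake rectangles of $v'$ within $O(\bar w\,w_v)$ of their positions in the layout. By (L2), $e$ is placed, a contradiction.

Thus all edges are placed, and the right side of (7) is $r^2$. Every side of every rectangle is within $4r^2/w_0\le r$ of its position in the layout. By (L3), the rectangle of a driven edge lies entirely in the prescribed intake rectangle. Hence $\sigma$ is an equilibrium. Let $x(\theta)$ be the corresponding solution.

**Step 2: the structural function is determined inside the intakes.** Let $\alpha$ be an intake of type $d$. Consider the four squares of side $r$ in the corners of $R_\alpha$. By (L2) and Step 1, they avoid all marker rectangles of the other type. Each therefore has $\lambda_d$-mass at most $r^2/3$. Since also $(\mu-\lambda_d)(R_\alpha\setminus C_\alpha)\le r^2/3$, each square contains a point of $C_\alpha$.

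Let $u\in R_\alpha$ be more than $r$ from its boundary. Each open quadrant around $u$ contains one of these four points. If $q_d(u)\ne y_\alpha$, one of them satisfies $(\tilde u-u)\cdot(q_d(u)-y_\alpha)>0$, contrary to (3). Consequently,
$$q_d=y_\alpha\text{ at all points of the intake tile more than }2r\text{ from its boundary.}\tag{8}$$

For a driven edge $e=(v,v')$, let $\alpha(e)$ be the intake in strip $\sigma_e$ of $v'$. The cell $C_e$ is within $2r$ of the marker of $e$, so (L2), (L3) and (8) give
$$C_e\subset C_{\alpha(e)}.\tag{9}$$

**Step 3: proof of (i).** Let $v$ be the node of $x_i$, and let $h$ range over multiples of $1/2$ with $|h|\le S+1$. By (8), $q_1(1/8,\,a_v+hw_0^3)$ is the outcome of the lower intake of $v$ if $x_i\ge h+1/4$, and that of the upper intake if $x_i\le h-1/4$. These outcomes are $\delta$ apart. The largest $h$ at which the reported value is nearer to the former is within $1$ of $x_i$.

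Put $u_*=(1/2,\,1/4+\bar w)$. If $|x_{\rm out}|\ge1$, the wall of $o_T$ is at height $1/4+\bar w+\operatorname{sign}(x_{\rm out})\bar w^3$. Each strip of $o_T$ is a single intake, so (8) gives the stated values of $q_1(u_*)$.

**Step 4: proof of (ii).** Let $\sigma$ be the equilibrium of a clean solution $x$. Let $Q_d^x$ give mass $A_\alpha(\sigma)$ to each outcome $y_\alpha$ of type $d$, and let $q_d$ be its Brenier map.

Lemma B.1 with $\xi=\mu$ puts every cell within $2r$ of its tile. The cells of each type cover the square, so (8) and (9) hold. Let $\lambda_{1-d}$ equal $\varepsilon\mu$ on the marker cells of type $d$ and zero elsewhere. Then $\lambda_{1-d}(C_e)=2m_e$. By (1), (6) and (9), the resulting structure $\theta_x$ generates $P$.

Its average treatment effect is within $J\delta$ of $\frac34(\frac34-\bar w-t_{o_T})$. So we may take $\tau_0=\frac34(\frac34-\bar w)$ and $c=\bar w^3/2$.

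**Step 5: proof of (iii).** We have $(q_d)_\#\mu=\nu^\theta_{d,d}+(q_d)_\#\lambda_d$. If $x(\theta)$ is clean, (9) holds for every edge. Hence $(q_d)_\#\lambda_d$ is within $\|\nu^\theta_{1-d,d}-\nu_{1-d,d}\|$ of the measure that adds mass $2m_e$ at $y_{\alpha(e)}$ for each edge entering a node of type $d$. By (6), this measure plus $\nu_{d,d}$ is $Q_d^x$. Summing over $d$ completes the proof. ∎

## C Proofs

When applying Theorem B.1, we first decrease $\varepsilon$ to a power of $1/2$.

### C.1 Proof of Proposition 3.1

On the support of $\nu_{d,d}$, put $c_d=\nu_{d,d}-\nu_{d,1-d}>0$ and $r_d=\nu_{d,1-d}/c_d$. Then $r_d\le\varepsilon/(1-\varepsilon)\le1$, and $c_0,c_1$ have the same total mass.

Consider the compact convex set of pairs $(Q_0,Q_1)$ of probability vectors on these supports with $Q_d\ge c_d/3$. Given such a pair, let $q_d$ be the Brenier maps, and put
$$g=\frac1{1+r_0(q_0)+r_1(q_1)}\in[1/3,1].$$
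Let $\bar g_d(y)$ be the average of $g$ over $\{q_d=y\}$, and replace $Q_d$ by the probability vector proportional to $c_d/\bar g_d$. This is a continuous map of the set into itself, so it has a fixed point by Brouwer's theorem.

At a fixed point, $(q_d)_\#(g\mu)=k_dc_d$ for constants $k_d$. Comparing total masses gives $k_0=k_1=:k$. Set $\lambda_{1-d}=r_d(q_d)\,g\mu\le\varepsilon\mu$. Then $\mu=g\mu+\lambda_0+\lambda_1$, and (1) gives $\nu^\theta_{d,z}=k\nu_{d,z}$ for all $d,z$. Each arm has mass one, so $k=1$. ∎

### C.2 Proof of Theorem 3.1

(i) Take the system $x_i=4[x_i>0]$ for $i\le k$, with $x_{\rm out}=1$. In any solution,
$$x_i\in\{-4,4\}\cup(-1,1).\tag{10}$$
There are $2^k$ clean solutions, and their distributions $Q_1^x$ are distinct.

Fix a clean $x$ and let $\theta$ generate $P$. If $x(\theta)=x$, Theorem B.1(iii) shows that $\theta$ and $\theta_x$ have the same structural function. Otherwise some wall is displaced by at least $3w_0^3$. By (8), the two versions of $q_1$ then differ by at least $\delta$ on a set of area at least $w_0^3$. So the structural function of $\theta_x$ is locally identified.

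(ii) Let $\Phi$ be a formula with $M$ clauses of three literals each. We may assume that the all-false assignment does not satisfy it. Represent a positive literal by $[x_i>2]$ and a negative literal by $-[x_i>-2]$. Consider the system
$$x_i=4[x_i>0]+4[x_{\rm out}>0]-4,$$
$$g_j=2+(\text{sum of the literals of clause }j),\qquad x_{\rm out}=\sum_{j=1}^M[g_j>0]-(M-1).$$
It has a clean solution with every $x_i=-12$ and $x_{\rm out}\le-1$.

Suppose that $\Phi$ is unsatisfiable, and take any solution. Declare variable $i$ true when $x_i>0$. Every false literal then has value $-1$. Some clause is violated, so some $g_j=-1$ and $x_{\rm out}\le-1$. This forces $x_i\le-4$ and hence $x_i=-12$ for all $i$. The solution is therefore unique and clean, and Theorem B.1(iii) gives global identification.

If $\Phi$ is satisfiable, a satisfying assignment gives a second clean solution, with $x_i=\pm4$ and $x_{\rm out}=1$. By Theorem B.1(ii), the two average treatment effects differ by at least $2c$. ∎

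### C.3 Proof of Theorem 4.1

(i) Let $\hat P$ consist of twice the empirical frequencies of $(Y,D,Z)$. There are at most $4(N+1)^2$ support points, so the Cauchy–Schwarz inequality gives $\mathbb E\|\hat P-P_\theta\|\le8N/\sqrt n$. Choose an $N$-grid-valued $\hat\theta$ that minimizes $\|P_{\hat\theta}-\hat P\|$ to within $n^{-1/2}$. Then
$$\mathbb E\|P_{\hat\theta}-P_\theta\|\le17N/\sqrt n.\tag{11}$$
The claim follows from $|\tau(\hat\theta)-\tau(\theta)|\le\operatorname{dist}(\hat\theta,\theta)$ and Definition 4.1.

(ii) **Step 1: the system.** Let $\Phi$ be a formula on $k$ variables, and fix $j\le k$. Take $x_i=4[x_i>0]$ for $i\le k$ and $x_{\rm out}=[x_j>2]$. By (10), the switches $[x_i>2]$ and $[x_i>-2]$ are always driven. They agree if and only if $|x_i|=4$.

Add a Boolean circuit that checks that all these pairs agree and that the resulting assignment satisfies $\Phi$. Let $g$ be the unknown of its last gate, and add the equation $x_{\rm acc}=[g>0]$. This switch is always driven. The solutions with $x_{\rm acc}=1$ are clean and correspond one-to-one to the satisfying assignments.

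**Step 2: adding defiers.** Apply Theorem B.1 with $\varepsilon=1$. Let $e$ be the last edge of the link into $x_{\rm acc}$, and let $\alpha^+$ and $\alpha^-$ be the lower and upper intakes of that node. The marker of $e$ has type 0, and $\nu_{0,0}(y_e)=\nu_{0,1}(y_e)=2m_e$. Obtain $P'$ from $P$ by subtracting $\delta/4$ from $\nu_{0,0}(y_e)$ and adding $\delta/4$ to $\nu_{1,0}(y_{\alpha^+})$.

Let $x$ be a solution with $x_{\rm acc}=1$. In $\theta_x$ we have $C_e\subset C_{\alpha^+}$, and $\lambda_0$ vanishes on $C_e$. Adding mass $\delta/4$ to $\lambda_0$, uniformly on $C_e$, gives a structure $\theta'_x$ that generates $P'$ and has the same structural function.

Conversely, let $\theta$ be any structure with $\rho:=\|P_\theta-P'\|<\delta/8$. Then $\|P_\theta-P\|\le\delta$, so $x(\theta)$ is defined. Since $\mu(C_e)\ge\lambda_1(C_e)$, equation (1) gives
$$\lambda_0(C_e)\ge\nu^\theta_{0,1}(y_e)-\nu^\theta_{0,0}(y_e)\ge\delta/4-\rho>\rho.\tag{12}$$
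If $x_{\rm acc}=-1$, then (9) gives $C_e\subset C_{\alpha^-}$. But $\lambda_0(C_{\alpha^-})=\nu^\theta_{1,0}(y_{\alpha^-})\le\rho$, contradicting (12). Hence $x(\theta)$ encodes a satisfying assignment.

**Step 3: membership in $\Theta_N$.** Suppose that $\Phi$ has exactly one satisfying assignment, with solution $x$. If $\rho<\delta/8$, Step 2 gives $x(\theta)=x$.

We repeat Step 5 of Appendix B.3 with $P'$ in place of $P$. The only new term is the restriction of $\lambda_0$ to $C_{\alpha^+}$. It has mass at most $\delta/4+\rho$, of which at least $\delta/4-\rho$ lies on $C_e$ by (12). Its image under $q_0$ is therefore within $3\rho$ of a mass $\delta/4$ at $y_e$. This restores the mass removed from $\nu_{0,0}$, and we obtain $\operatorname{dist}(\theta,\theta'_x)\le4\rho$.

If $\rho\ge\delta/8$, then $\operatorname{dist}(\theta,\theta'_x)\le4\le32\rho/\delta$. In both cases the distance is at most $N\rho$, where $N=\delta^{-2}$. Thus $\theta'_x\in\Theta_N$.

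**Step 4: the reduction.** Let $c_1$ be the constant of Theorem B.1 for $\varepsilon=1$, and put $c=c_1/4$. Suppose that a polynomial-time estimator has risk below $c$ on $\Theta_N$ at $n=N^a$, for all large $N$. We can make $N$ large by increasing $S$.

The law $P'$ is computed from $\Phi$ and $j$ without knowledge of the assignment. Its probabilities are dyadic, so we can draw $N^a$ observations from it in polynomial time. By Markov's inequality and Theorem B.1(ii), the sign of $\tau_0-\hat\tau$ reveals variable $j$ with probability at least $3/4$.

Repeating this for every $j$, with majority votes, finds the unique satisfying assignment in randomized polynomial time. Theorem A.1 gives NP = RP.

For Remark 4.1, start from a 3-SAT instance on $k$ variables. The reduction, including Theorem A.1, has $N\le k^C$ for an absolute $C$ and large $k$. With $\beta=1/(2C)$, it runs in time $2^{O(\sqrt k)}$. ∎

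### C.4 Proof of Proposition 4.1

In each case it suffices to compute a grid-valued structure $\hat\theta$ with $\mathbb E\|P_{\hat\theta}-P_\theta\|=O(N/\sqrt n)$.

(i) Divide $[0,1]$ into $n$ equal intervals. Consider structures in which, on each interval, $q_0$ and $q_1$ are constant and the treatment is a fixed function of $Z$. Among them, minimize the largest Kolmogorov distance between $\nu^{\hat\theta}_{d,z}$ and the corresponding component of $\hat P$.

Such a structure is a path through states $(j,y_0,y_1,k_0,k_1)$. Here $j$ intervals have been used, $y_d$ is the current value of $q_d$, and $k_z$ of the intervals are treated under $Z=z$. A move either appends an interval, which is allowed while $y_0,y_1\le1$, or raises one $y_d$ by $1/N$. The path ends when $j=n$ and $y_0,y_1>1$.

Raising $y_d$ fixes both values $\nu^{\hat\theta}_{d,z}([0,y_d])$ as functions of the state. The minimization is therefore a bottleneck path problem on $O(n^3N^2)$ states.

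Drawing $n$ individuals from the true model and sorting them by rank produces a candidate. By the Dvoretzky–Kiefer–Wolfowitz inequality, some candidate is within $O(n^{-1/2})$ of $P_\theta$ in Kolmogorov distance, and so is $\hat P$ in expectation. The same then holds for the minimizer. Passing to total variation on the grid costs a factor $O(N)$.

(ii) Let $\xi\le\mu$ have a density that is constant on each of polynomially many polygons. Let $\nu$ be a measure on the grid with the same mass. Consider
$$\Psi(\psi)=\int\max_y(u\cdot y-\psi_y)\,d\xi+\sum_y\psi_y\nu(y).$$
Its gradient is $\nu-q_\#\xi$, where $q(u)$ is a maximizing $y$. The gradient is computed from areas of polygons. It is Lipschitz with a constant polynomial in $N$, because grid points are at least $1/N$ apart. Since $\Psi\ge0$ and $\Psi(0)\le2$, gradient descent finds in polynomial time a cyclically monotone $q$ with $\|q_\#\xi-\nu\|\le n^{-1/2}$.

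Apply this to $\mu$ and the normalized $\hat\nu_{0,0}$ to obtain $\hat q_0$. On each cell $\{\hat q_0=y\}$, let $\hat\lambda_1$ be uniform with mass $\hat\nu_{0,1}(y)$, truncated at the area of the cell. Apply the procedure again to $\mu-\hat\lambda_1$ and the rescaled $\hat\nu_{1,1}$ to obtain $\hat q_1$. A zero measure is rescaled arbitrarily. Put $\hat\lambda_0=0$.

Since $\nu^\theta_{0,1}\le\nu^\theta_{0,0}$, the truncation and rescaling change the measures by $O(\|\hat P-P_\theta\|+n^{-1/2})$. ∎

### C.5 Proof of Theorem 4.2

Take $u_*$ from Theorem B.1. Part (i) follows from (11) and Markov's inequality.

For (ii), take a Pure-Circuit instance with $k$ nodes, and put $K=4k+4$. Give each node an unknown. Encode a NOR gate with inputs $i,j$ and output $l$ by
$$g=-[x_i>0]-[x_j>0]-1,\qquad x_l=K[g>0],$$
where $g$ is a new unknown. Encode a PURIFY gate with input $i$ and outputs $j,l$ by
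$$x_j=K[x_i>-1],\qquad x_l=K[x_i>1].$$

Given a solution of this system, consider any labeling such that
$$x_i=K\ \Rightarrow\ \text{label }1\ \Rightarrow\ x_i\ge2,\qquad x_i=-K\ \Rightarrow\ \text{label }0\ \Rightarrow\ x_i\le-2.\tag{13}$$
It solves the instance. For NOR, two inputs labeled $0$ give $g=1$, and an input labeled $1$ gives $g\le-1$. For PURIFY, $x_i\ge0$ gives $x_j=K$ and $x_i\le0$ gives $x_l=-K$. If $|x_i|\ge2$, both outputs equal $K\operatorname{sign}(x_i)$.

Now let the instance come from an input of the function $F$ in Assumption 4.1, and fix one bit of the value of $F$. A Boolean circuit of polynomial size computes this bit from any valid labeling.

For each $h\in\{2,4,\dots,4k+2\}$, label node $i$ by $1$ if $x_i>h$, by $0$ if $x_i<-h$, and by $\bot$ otherwise. This labeling satisfies (13). Add to the system a copy of the circuit with inputs $[x_i>h]$ and $[x_i>-h]$. These inputs are driven unless $\big||x_i|-h\big|<1$ for some $i$.

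Each node spoils at most one value of $h$. So at least $k+1$ of the $2k+1$ copies return the correct bit as $\pm1$, and the others return values in $[-1,1]$. Let $x_{\rm out}$ be the sum. In every solution, $|x_{\rm out}|\ge1$ and its sign is the desired bit.

Apply Theorem B.1. By Proposition 3.1, an $N$-grid-valued structure with noncompliance at most $\varepsilon$ generates $P$. By Theorem B.1(i), it belongs to $\Theta_N(\varepsilon,u_*)$, and the two possible values of $q_1(u_*)$ are more than $3/4$ apart.

If (ii) failed, sampling from $P$ and running the estimator would give the bit with probability greater than $2/3$. Repetition would compute $F$ in randomized polynomial time, contrary to Assumption 4.1. ∎

### C.6 Proof of Proposition 4.2

Let $\varphi$ be a convex potential of $q_d$. Extend $g=\varphi-|u|^2/2$ to be even and 2-periodic in each coordinate. Then $g+|u|^2/2$ is convex on each unit square. Its normal derivative jumps upward across their sides, because $\nabla\varphi\in[0,1]^2$. So it is convex on the plane.

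Mollify $g$ with a radial kernel of radius $1/j$ and multiply by $1-1/j$, obtaining $g_j$. The map $u+\nabla g_j(u)$ is smooth, with derivative at least $I/j$. By symmetry it preserves the four lines bounding $\mathcal U$, so it maps $\mathcal U$ onto itself. It converges to $q_d$ at interior continuity points.

Approximate the densities of $\lambda_0,\lambda_1$ in $L^1$ by smooth functions $l_0,l_1$ with values in $[0,\varepsilon]$. Kono's Assumptions 3.1–3.3 now hold.

For completeness, replace $l_z$ by $tl_z$. Let $H^t=(H^t_{z,d})$ be the resulting matrix of selection probabilities, and let $B_d$ be the inverse derivative of the smoothed $q_d$. Kono's Assumption 3.4 holds if the form
$$\sum_{d,z}\int_{\mathcal U}H^t_{z,d}\,\nabla\psi_z\cdot B_d\nabla\kappa_d\,du$$
defines an invertible operator on pairs of $W^{1,2}(\mathcal U)$ functions modulo constants.

For complex $|t|<1/(2\varepsilon)$, the determinant $1-t(l_0+l_1)$ of $H^t$ does not vanish. So the substitution $\phi_d=\sum_zH^t_{z,d}\psi_z$ is an isomorphism of $W^{1,2}(\mathcal U)^2$. It turns the form into $\sum_d\int\nabla\phi_d\cdot B_d\nabla\kappa_d$ plus lower-order terms, which are compact by Rellich's theorem. The operator is therefore Fredholm, and remains so modulo constants.

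It is invertible at $t=0$. A holomorphic family of Fredholm operators on a disc that is invertible at one point is invertible outside a discrete set (Zworski, 2012, Appendix D). Choose $t\in(1-1/j,1)$ outside this set. ∎

### C.7 Proof of Theorem 4.3

The masses of the laws $P$ and $P'$ are multiples of $\delta/4$. Each is therefore the empirical distribution of a sample of size $n=8/\delta$, which can be written down in polynomial time.

For NP-hardness, use $P'$ from Appendix C.3. If $\Phi$ is satisfiable, some structure generates $P'$. By Section 2.2, so does every minimizer of Kono's loss. By Step 2 of Appendix C.3, its associated solution encodes a satisfying assignment. Theorem B.1(i) recovers that assignment from values of $\hat q_1$. Checking the recovered assignment decides satisfiability.

For PPAD-hardness, use the gate equations of Appendix C.5 with any output. The law $P$ satisfies (2), and some structure generates it by Proposition 3.1. Values of $\hat q_1$ again determine a solution to within $1$ in each coordinate. Label a node $1$ if its approximate value exceeds $3$, label it $0$ if that value is below $-3$, and label it $\bot$ otherwise. This labeling satisfies (13), so it solves the Pure-Circuit instance. Theorem A.2 completes the proof. ∎
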